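# A DIMENSION-FREE CONVERGENCE RATE FOR NEWTON'S METHOD FOR $X+A^*X^{-1}A=Q$ IN THE CRITICAL CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X+A^*X^{-1}A=Q$ has a maximal positive definite solution $X_+$ and that $X_+^{-1}A$ has eigenvalues on the unit circle. Let $p$ be the size of the largest Jordan block belonging to them. We prove that, in a weighted trace norm, the asymptotic error ratio of Newton's method started at $Q$ is at most $1-1/c_p$. Here $c_p<\pi p$ is explicit and depends on $p$ only, and $c_1=2$. The error after $k$ steps is also at least a constant times $2^{-k/p}$. The asymptotic number of steps per digit is thus determined within a factor $2.18$, for every dimension and every Jordan structure. The constant $\pi$ is optimal for a one-step bound that holds at all stabilizing supersolutions near $X_+$. The main tool is a Remez-type inequality for the singular values of a matrix polynomial.

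*Key words and phrases.* Matrix equations, Newton's method, critical case, Jordan blocks, Remez inequality.

## 1. Introduction

This paper is about the speed of Newton's method for the matrix equation
$$X+A^*X^{-1}A=Q, \tag{1.1}$$
where $A,Q\in\mathbf C^{m\times m}$ and $Q$ is Hermitian positive definite. We assume that (1.1) has a positive definite solution. There is then a maximal solution $X_+$, and the spectral radius $\rho(X_+^{-1}A)$ is at most $1$ (see [4], [8]). The equation is called *critical* if $\rho(X_+^{-1}A)=1$. In that case $p$ denotes the size of the largest Jordan block of $X_+^{-1}A$ with a unimodular eigenvalue.

Guo and Lancaster [8, Thm. 5.3], building on [5], showed that the Newton iterates $X_k$ with $X_0=Q$ decrease to $X_+$, and do so quadratically if the equation is not critical. For $p=1$ they showed that the convergence is either quadratic or linear with rate $1/2$. Their theorem gives no rate for $p\ge2$. Cyclic reduction [11] was likewise first analysed for $p=1$ in [6]. For the closely related doubling algorithm this restriction was removed in [2], where the rate is shown to be at most $1/2$ for every $p$. A short survey is given in [3].

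We treat Newton's method for every Jordan structure. With $T_p$ the Chebyshev polynomial of the first kind, put
$$c_p=\int_1^\infty \log\big(T_p(x)^2\big)\,\frac{dx}{x^2}=2p\int_0^\infty\frac{\tanh pu}{\cosh u}\,du. \tag{1.2}$$
The second form shows that $c_p$ increases with $p$, that $c_1=2$, and that
$$\pi p-2\log 2<c_p<\pi p. \tag{1.3}$$
We prove that every critical equation (1.1) satisfies
$$2^{-1/p}\le\liminf_{k\to\infty}\sqrt[k]{\|X_k-X_+\|}\le\limsup_{k\to\infty}\sqrt[k]{\|X_k-X_+\|}\le1-\frac1{c_p}. \tag{1.4}$$
The main point is the upper bound. It does not involve $m$, the number or position of the unimodular eigenvalues, or the number of Jordan blocks. In a suitable norm it also bounds the limit superior of the ratio of consecutive errors.

For $p=1$ both ends of (1.4) equal $1/2$. For $p\ge2$ we do not determine the exact rate. To our recollection, the value $2^{-1/p}$ was suggested on numerical evidence in the work of Guo and Lancaster on continuous Riccati equations [7].

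As in [8], we regard (1.1) as a discrete algebraic Riccati equation (DARE), and we prove our results in that setting. Section 2 expresses the error, and its decrease in one step, by two integrals over the unit circle. Section 3 contains the inequality for matrix polynomials that allows us to compare these integrals. Section 4 gives the one-step estimate and the optimality of $\pi$. The convergence rates are derived in Section 5 and illustrated in Section 6.

Inequalities between Hermitian matrices refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $F$ with $m$ columns, $s_1(F)\ge\dots\ge s_m(F)$ are the square roots of the eigenvalues of $F^*F$. Normalized arc length on the unit circle is denoted by $\sigma$.

## 2. Preliminaries on Riccati equations

Consider the DARE
$$\mathcal R(X):=-X+A^*XA+Q-(C+B^*XA)^*(R+B^*XB)^{-1}(C+B^*XA)=0, \tag{2.1}$$
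with $A\in\mathbf C^{n\times n}$, $B,C^*\in\mathbf C^{n\times m}$, and $Q,R$ Hermitian. We write
$$W(X)=R+B^*XB,\qquad K(X)=W(X)^{-1}(C+B^*XA),\qquad A_X=A-BK(X).$$
A matrix is *d-stable* if its spectral radius is less than $1$. Our standing hypothesis is:

**(H)** $A-BL_0$ is d-stable for some $L_0$, and there is a Hermitian $\tilde X$ with $W(\tilde X)>0$ and $\mathcal R(\tilde X)\ge0$.

Put $Q_L=Q+L^*RL-C^*L-L^*C$.

**Algorithm 2.1** (Newton's method). Choose $L_0$ such that $A-BL_0$ is d-stable. For $k=0,1,\dots$, solve
$$X_k-(A-BL_k)^*X_k(A-BL_k)=Q_{L_k}$$
and set $L_{k+1}=K(X_k)$.

**Theorem 2.2** (cf. [8, Thms. 4.1 and 4.2], [5], [9]). *Under* (H), *equation* (2.1) *has a maximal Hermitian solution $X_+$, with $W(X_+)>0$ and $\rho(A_{X_+})\le1$. Algorithm 2.1 is well defined, each $A_{X_k}$ is d-stable, and $X_0\ge X_1\ge\cdots$ converges to $X_+$.*

From now on we assume that $S=A_{X_+}$ has spectral radius $1$, and $p$ is the size of its largest Jordan block with a unimodular eigenvalue. The set of *stabilizing supersolutions* is
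$$\mathcal S=\{X\ge X_+:\ \mathcal R(X)\le0,\ A_X\text{ is d-stable}\}.$$
For $X\in\mathcal S$, the Newton step $\mathcal N(X)$ is the solution $Y$ of $Y-A_X^*YA_X=Q_{K(X)}$. We measure the error by
$$\tau(X)=\log\det W(X)-\log\det W(X_+).$$

Let $D=W(X_+)^{-1/2}$. Replacing $B,C,R,L_0$ by $BD,DC,DRD,D^{-1}L_0$ changes none of $\mathcal R$, $A_X$, $X_k$, $\tau$. In the proofs we therefore take $W(X_+)=I$. For $X\in\mathcal S$ we abbreviate
$$E=X-X_+,\qquad Z=-\mathcal R(X),\qquad W=W(X)=I+B^*EB,\qquad J=K(X)-K(X_+),$$
and we attach a subscript $k$ when $X=X_k$.

**Lemma 2.3.** *For $X\in\mathcal S$ we have $\tau(X)>0$, $\mathcal N(X)\ge X_+$, and*
$$WJ=B^*ES,\qquad A_X=S-BJ,\qquad Z=E-S^*ES+J^*WJ. \tag{2.2}$$
*The matrix $\Delta=X-\mathcal N(X)$ satisfies $\Delta-A_X^*\Delta A_X=Z$. All Newton iterates lie in $\mathcal S$, and*
$$Z_{k+1}=(J_k-J_{k+1})^*W_{k+1}(J_k-J_{k+1}). \tag{2.3}$$

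*Proof.* The first two identities in (2.2) follow from the definitions. Completing the square gives, for every $L$,
$$\mathcal R(X)=-X+(A-BL)^*X(A-BL)+Q_L-(L-K(X))^*W(X)(L-K(X)). \tag{2.4}$$
Take $L=K(X_+)$ and subtract (2.4) at $X_+$ from (2.4) at $X$. This gives the third identity.

Next take $L=K(X)$. Then (2.4) at $X$ gives the equation for $\Delta$. At $X_+$ it shows that $E'=\mathcal N(X)-X_+$ satisfies $E'-A_X^*E'A_X=J^*J$, so $E'\ge0$.

Taking $L=L_k$ at $X_k$ gives $\mathcal R(X_k)\le0$ and (2.3). Finally, $\tau(X)=0$ would imply $EB=0$, hence $J=0$ and $A_X=S$, which is not d-stable. □

**Lemma 2.4.** *There is a constant $\alpha$ such that $\|E\|\le\alpha(\|Z\|+e^{\tau(X)}-1)$ for all $X\in\mathcal S$.*

*Proof.* The matrix $S_0=S-BJ_0$ is d-stable. By (2.2),
$$E-S_0^*ES_0\le Z+S^*EBJ_0+J_0^*B^*ES.$$
Summing the Stein series gives $\|E\|\le\alpha_1(\|Z\|+\|EB\|)$, with $\alpha_1$ independent of $X$. Now use $\|EB\|^2\le\|E\|\,\|B^*EB\|$ and $\|B^*EB\|\le e^{\tau(X)}-1$. □

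Let $V(z)=(I-zS)^{-1}B$. For any matrix $Z\ge0$, write $s_j=s_j(Z^{1/2}V(z))$ and define
$$\mathcal I_1(Z)=\sum_{j=1}^m\int\log(1+s_j^2)\,d\sigma,\qquad \mathcal I_2(Z)=\sum_{j=1}^m\int\frac{s_j^2}{1+s_j^2}\,d\sigma .$$
Since $V$ is rational, both are finite, and they are continuous in $Z$ by dominated convergence. The next lemma rests on the classical return difference identity. Its point of view is that of Wilson's Newton method for spectral factorization [14].

**Lemma 2.5.** *For $X\in\mathcal S$,*
$$\tau(X)=\mathcal I_1(Z),\qquad \tau(X)-\tau(\mathcal N(X))\ge\mathcal I_2(Z).$$
*If $\mathcal I_2(Z)<1$, then also $\tau(X)-\tau(\mathcal N(X))\le-\log(1-\mathcal I_2(Z))$.*

*Proof.* Put $\Phi=I+zJV$. From $V=B+zSV$ and (2.2) we obtain, for $|z|=1$ away from the poles,
$$V^*ZV=B^*EB+zWJV+\bar zV^*J^*W+V^*J^*WJV=\Phi^*W\Phi-I.$$
Moreover $\det\Phi=\det(I-zA_X)/\det(I-zS)$. Since $\int\log|1-az|\,d\sigma=0$ for $|a|\le1$, integration of $\log\det(I+V^*ZV)$ yields $\mathcal I_1(Z)=\log\det W=\tau(X)$.

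We also have $(I-zA_X)V=B\Phi$, so $(I-zA_X)^{-1}B=V\Phi^{-1}$. As $\Delta=\sum_{j\ge0}(A_X^*)^jZA_X^j$, Parseval's formula gives
$$B^*\Delta B=\int(\Phi^*)^{-1}V^*ZV\Phi^{-1}\,d\sigma.$$
Hence
$$\operatorname{tr}(W^{-1}B^*\Delta B)=\int\operatorname{tr}\big(V^*ZV(I+V^*ZV)^{-1}\big)\,d\sigma=\mathcal I_2(Z).$$
The eigenvalues $d_j$ of $W^{-1}B^*\Delta B$ lie in $[0,1)$, because $\Delta\ge0$ and $W-B^*\Delta B\ge I$. Their sum is $\mathcal I_2(Z)$, and $\tau(X)-\tau(\mathcal N(X))=-\sum_j\log(1-d_j)$. Both inequalities follow. □

## 3. An inequality for matrix polynomials

A contraction factor will follow from an upper bound for $\mathcal I_1/\mathcal I_2$. Applying a scalar polynomial inequality to $\det(I+V^*ZV)$ would bring in the algebraic multiplicities of the unimodular eigenvalues. We avoid this by attaching a separate Green function to each singular value.

We use standard potential theory from [12]. Let $\gamma(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$ with pole at infinity. It is continuous and subharmonic on $\mathbf C$, and $\gamma(\cosh w)=|\operatorname{Re}w|$.

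The following lemma is in the spirit of Baernstein's symmetrization theorems [1]. We give a direct proof by subordination.

**Lemma 3.1.** *Let $\mathcal E\subset\mathbf R$ be a finite union of nondegenerate compact intervals with $0$ in its interior. Let $g$ be the Green function of its complement with pole at infinity, and let $\psi(u)=2\log\cosh pu$. Then*
$$\int_{\mathbf R}\psi(g(x))\,\frac{dx}{x^2}\le c_p\int_{\mathbf R\setminus\mathcal E}\frac{dx}{x^2}.$$

*Proof.* Let $\mu$ be the equilibrium measure of $\mathcal E$. On the upper half-plane $\mathbf H$ put
$$h(z)=\int\log(z-\xi)\,d\mu(\xi)-\log\operatorname{cap}\mathcal E,\qquad M(z)=\cosh h(z).$$
Then $\operatorname{Re}h=g>0$ and $0<\operatorname{Im}h<\pi$. So $M$ maps $\mathbf H$ into $\mathbf H$, and $\gamma\circ M=g$.

The function $g$ is continuous on $\mathbf C$, and $\mu$ has no atoms and has support $\mathcal E$. Thus $M$ extends continuously to $\mathbf R$. At interior points $x$ of $\mathcal E$,
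$$M(x)=\cos\big(\pi\mu((x,\infty))\big)\in(-1,1). \tag{3.1}$$
By reflection, $M$ is holomorphic near $0$, with $a=M(0)\in(-1,1)$ and $M'(0)\ge0$.

Let $\mathcal P[\cdot]$ denote the Poisson integral on $\mathbf H$. The function $\psi\circ\gamma$ is continuous, subharmonic and of logarithmic growth. By the Phragmén–Lindelöf principle, $\psi\circ\gamma\le\mathcal P[\psi\circ\gamma]$. Hence $\mathcal P[\psi\circ\gamma]\circ M$ is a nonnegative harmonic majorant of $\psi\circ g$, and therefore
$$\mathcal P[\psi\circ g]\le\mathcal P[\psi\circ\gamma]\circ M. \tag{3.2}$$
The harmonic function $\mathcal P[1_{\mathbf R\setminus[-1,1]}]\circ M$ takes values in $[0,1]$. By (3.1) it tends to $0$ at interior points of $\mathcal E$. Therefore
$$\mathcal P[1_{\mathbf R\setminus[-1,1]}]\circ M\le\mathcal P[1_{\mathbf R\setminus\mathcal E}]. \tag{3.3}$$

Let $f(\xi)=\log\big(T_p(\xi)^2\big)-c_p$ for real $|\xi|>1$, and let $f=0$ on $[-1,1]$. By (3.2) and (3.3),
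$$\mathcal P[\psi\circ g-c_p1_{\mathbf R\setminus\mathcal E}](iy)\le\mathcal P[f](M(iy)),\qquad y>0.$$
Multiply by $\pi/y$ and let $y\to0$. The result is
$$\int_{\mathbf R}\big(\psi\circ g-c_p1_{\mathbf R\setminus\mathcal E}\big)\frac{dx}{x^2}\le M'(0)\int_1^\infty f(\xi)\,k(\xi)\,\frac{d\xi}{\xi^2},$$
where
$$k(\xi)=\frac{\xi^2}{(\xi-a)^2}+\frac{\xi^2}{(\xi+a)^2}=2\sum_{j\ge0}(2j+1)(a/\xi)^{2j}.$$
On $(1,\infty)$ the function $k$ is nonincreasing. The function $f$ is increasing there, and by (1.2) it has mean zero for the probability measure $d\xi/\xi^2$. If $\xi_0$ is its zero, then $f(\xi)(k(\xi)-k(\xi_0))\le0$. So the last integral is nonpositive. □

We now pass to matrices. The proof adapts the Bernstein–Walsh argument, using subharmonic functions of eigenvalues as in Vesentini's theorem [13].

**Theorem 3.2.** *Let $P$ be an $n\times m$ matrix polynomial of degree at most $p$, with $\|P(0)\|<1$. Then*
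$$\sum_{j=1}^m\int_{\mathbf R}\log^+\big(s_j(P(x))^2\big)\,\frac{dx}{x^2}\le c_p\sum_{j=1}^m\int_{\{s_j(P(x))>1\}}\frac{dx}{x^2}.$$

*Proof.* For complex $x$, let $\lambda_1(x),\dots,\lambda_m(x)$ be the eigenvalues of the matrix polynomial $P(\bar x)^*P(x)$. Put $u_0=0$ and
$$u_l(x)=\frac12\max_{i_1<\dots<i_l}\ \sum_{r=1}^l\gamma(2\lambda_{i_r}(x)-1),\qquad l=1,\dots,m.$$
Each $u_l$ is continuous. Outside a finite set the eigenvalues can be labelled locally as holomorphic functions. So $u_l$ is subharmonic there, and hence on all of $\mathbf C$. Also $u_l(x)\le lp\log|x|+O(1)$ as $x\to\infty$. Since $\gamma(2s^2-1)=2\gamma(s)$,
$$u_l(x)=\sum_{j\le l}\gamma(s_j(P(x))),\qquad x\in\mathbf R. \tag{3.4}$$

Fix $b>0$. The set $\{x\in[-b,b]:s_j(P(x))\le1\}$ is compact and semialgebraic. Delete its isolated points and call the result $\mathcal E_j$. These sets satisfy the hypotheses of Lemma 3.1, and $\mathcal E_1\subset\dots\subset\mathcal E_m$. Let $g_j$ be the corresponding Green functions. We claim that
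$$u_l\le p(g_1+\dots+g_l)\quad\text{on }\mathbf C. \tag{3.5}$$

This is trivial for $l=0$. Suppose it holds for $l-1$. On $\mathcal E_l$ we have $u_l=u_{l-1}$ by (3.4), so (3.5) holds there. Off $\mathcal E_l$ all of $g_1,\dots,g_l$ are harmonic, because the sets are nested. Thus $u_l-p(g_1+\dots+g_l)$ is subharmonic off $\mathcal E_l$ and bounded above near infinity. The maximum principle proves (3.5).

By (3.4) and (3.5), for real $x$ the sequence $\gamma(s_j(P(x)))$ is weakly majorized by the sequence $pg_j(x)$. The Tomić–Weyl theorem [10] says that sums of an increasing convex function respect weak majorization. Applying it to $2\log\cosh u$ on $[0,\infty)$, we get
$$\sum_j\log^+\big(s_j(P(x))^2\big)\le\sum_j\psi(g_j(x)).$$
Integrate against $dx/x^2$ and use Lemma 3.1. This proves the assertion with an additional term of at most $2mc_p/b$ on the right. Now let $b\to\infty$. □

For odd $p$, equality holds for $P=T_p$.

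## 4. A single Newton step

For a unimodular eigenvalue $\lambda$ of $S$, parametrize the circle by
$$\lambda z=\frac{x+i}{x-i},\qquad d\sigma=\frac{dx}{\pi(1+x^2)},\qquad x\in\mathbf R.$$
The point $z=\bar\lambda$ corresponds to $x=\infty$. Let $\Pi$ be the spectral projection of $S$ at $\lambda$, and let $N_j=(S-\lambda I)^j\Pi$. Then
$$(I-zS)^{-1}\Pi=\frac{1+ix}{2}\sum_{j=0}^{p-1}\Big(\bar\lambda\,\frac{ix-1}{2}\Big)^jN_j. \tag{4.1}$$
Hence $V=P_\lambda(x)+O(1)$ as $x\to\infty$, where $P_\lambda$ is a matrix polynomial of degree at most $p$ with $P_\lambda(0)=0$. Its coefficient of $x^p$ is $\theta_pN_{p-1}B$, where $\theta_l=(i/2)^l\bar\lambda^{l-1}$.

If $\lambda$ has a Jordan block of size $p$, then
$$N_{p-1}B\ne0. \tag{4.2}$$
Otherwise the nonzero matrix $N_{p-1}$ would satisfy $N_{p-1}(S-BJ_0)=\lambda N_{p-1}$, although $S-BJ_0$ is d-stable.

Choose $x_0$ so large that the arcs $\Gamma_\lambda=\{|x|\ge x_0\}$ around the points $\bar\lambda$ are disjoint. There is a constant $\alpha_0=\alpha_0(x_0)$ such that, for all $Z\ge0$ and with $\eta=\alpha_0\|Z\|^{1/2}$,
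$$\begin{aligned}
\|Z^{1/2}(V-P_\lambda)\|&\le\eta&&\text{on }\Gamma_\lambda,\\
\|Z^{1/2}P_\lambda\|&\le\eta&&\text{off }\Gamma_\lambda,\\
\|Z^{1/2}V\|&\le\eta&&\text{off }\textstyle\bigcup_\lambda\Gamma_\lambda.
\end{aligned} \tag{4.3}$$

**Lemma 4.1.** *For every $\epsilon>0$ there is a $\delta>0$ such that $\mathcal I_1(Z)\le(c_p+\epsilon)\mathcal I_2(Z)$ whenever $0\le Z\le\delta I$.*

*Proof.* With $s_j=s_j(Z^{1/2}V)$, define for $t>0$
$$\nu(t)=\sum_j\sigma\{s_j>t\},\qquad \Lambda(t)=\sum_j\int\log^+\frac{s_j^2}{t^2}\,d\sigma=2\int_t^\infty\nu(s)\,\frac{ds}{s}.$$
Then
$$\mathcal I_1=\int_0^\infty\nu(t)\frac{2t\,dt}{1+t^2},\qquad \mathcal I_2=\int_0^\infty\nu(t)\frac{2t\,dt}{(1+t^2)^2}. \tag{4.4}$$

By (4.3), only the arcs contribute to $\Lambda(t+2\eta)$. On $\Gamma_\lambda$ we have $|s_j-\tilde s_j|\le\eta$, where $\tilde s_j=s_j(Z^{1/2}P_\lambda)$. Therefore
$$\log^+\frac{s_j}{t+2\eta}\le\log^+\frac{\tilde s_j}{t+\eta}\quad\text{on }\Gamma_\lambda.$$
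Use $d\sigma\le dx/(\pi x^2)$ and apply Theorem 3.2 to $Z^{1/2}P_\lambda/(t+\eta)$. The set $\{\tilde s_j>t+\eta\}$ lies in $\Gamma_\lambda\cap\{s_j>t\}$, and there $dx/(\pi x^2)\le(1+x_0^{-2})\,d\sigma$. Summing over $\lambda$ gives
$$\Lambda(t+2\eta)\le c_p(1+x_0^{-2})\,\nu(t).$$
Since $\nu$ is nonincreasing, we also have $\Lambda(t)-\Lambda(t+2\eta)\le4\eta\,\nu(t)/t$.

Fix $c>c_p$ and $t_0\in(0,1)$. Choosing first $x_0$ large and then $\delta$ small, we obtain
$$\Lambda(t)\le c\,\nu(t)\qquad(t\ge t_0,\ 0\le Z\le\delta I). \tag{4.5}$$
By (4.4), averaging over $[t_0,1]$ with respect to $dt/t$ produces a point $a\in[t_0,1]$ with
$$\frac{a^2\nu(a)}{1+a^2}\le\frac{2a^2\nu(a)}{(1+a^2)^2}\le\frac{\mathcal I_2}{\log(1/t_0)}.$$
Integration by parts and (4.5) give
$$\begin{aligned}
\int_a^\infty\nu(t)\frac{2t\,dt}{1+t^2}&=\frac{a^2\Lambda(a)}{1+a^2}+\int_a^\infty\Lambda(t)\frac{2t\,dt}{(1+t^2)^2}\\
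&\le\frac{c\,\mathcal I_2}{\log(1/t_0)}+c\int_a^\infty\nu(t)\frac{2t\,dt}{(1+t^2)^2}.
\end{aligned}$$
On $[0,a]$ the two integrands in (4.4) differ by the factor $1+t^2\le2\le c$. Thus
$$\mathcal I_1\le c\,\big(1+1/\log(1/t_0)\big)\,\mathcal I_2.$$
It remains to take $c$ close to $c_p$ and $t_0$ small. □

We can now estimate from both sides the worst contraction factor of a Newton step near $X_+$.

**Theorem 4.2.** *Assume* (H) *and $\rho(S)=1$, and let*
$$\kappa=\limsup_{X\to X_+,\ X\in\mathcal S}\frac{\tau(\mathcal N(X))}{\tau(X)}.$$
*Then $\kappa\le1-1/c_p$. Moreover,*
$$\pi p-\log p-6\le\frac1{1-\kappa}<\pi p.$$

*Proof.* Since $Z\to0$ as $X\to X_+$, the upper bounds follow from Lemmas 2.5 and 4.1 and from (1.3).

For the lower bound, let $\lambda$ have a block of size $p$. By (4.2) there is a vector $w$ such that $b^*=w^*N_{p-1}B$ has norm $1$. By (4.1), for $1\le l\le p$ the row vector $w^*N_{p-l}V$ is a polynomial in $x$ with leading term $\theta_lb^*x^l$. For $0<r<1$ put
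$$q(\xi)=p^{-1/2}\,\xi\,T_{p-1}(\xi)=\sum_{l=1}^pq_l\xi^l,\qquad v_r^*=\sum_{l=1}^pq_l\,\theta_l^{-1}r^l\,w^*N_{p-l}.$$
Then $v_r^*V=f_r(rx)$, where $f_r$ is a row polynomial whose coefficients differ from those of $q\,b^*$ by $O(r)$. Consequently
$$\mathcal I_1(v_rv_r^*)=\frac r\pi\int_{\mathbf R}\log\big(1+\|f_r(\xi)\|^2\big)\frac{d\xi}{r^2+\xi^2},$$
and there is a similar formula for $\mathcal I_2$. For $|\xi|\le1$ we have $\|f_r(\xi)\|^2=O(r^2+\xi^2)$. Dominated convergence therefore gives
$$\lim_{r\to0}\frac{\mathcal I_1(v_rv_r^*)}{\mathcal I_2(v_rv_r^*)}=\omega:=\int_{\mathbf R}\log(1+q^2)\frac{d\xi}{\xi^2}\Big/\int_{\mathbf R}\frac{q^2}{1+q^2}\frac{d\xi}{\xi^2}.$$

Restricting the numerator to $|\xi|>1$ shows that it is at least $2Y$, where $Y=c_{p-1}+2-\log p$ and $c_0=0$. The denominator is at most $2+2/p$, since $q^2\le\xi^2/p$ on $[-1,1]$. As $0<Y\le\pi(p+1)$, (1.3) yields
$$\omega\ge\frac{pY}{p+1}\ge Y-\pi\ge\pi p-\log p-6.$$

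By continuity, we can choose $\epsilon_r\in(0,r)$ so that the matrices $Z^{(r)}=v_rv_r^*+\epsilon_rI$ still satisfy $\mathcal I_1(Z^{(r)})/\mathcal I_2(Z^{(r)})\to\omega$. Now $S-BJ_0$ is d-stable and $Z^{(r)}>0$. By the standard existence theorem for the discrete regulator (see [9]), the equation
$$E=S^*ES-S^*EB(I+B^*EB)^{-1}B^*ES+Z^{(r)}$$
has a solution $E\ge0$ for which $S-B(I+B^*EB)^{-1}B^*ES$ is d-stable.

The identities (2.2) are algebraic and hold for every $X\ge X_+$. So $X^{(r)}=X_++E$ belongs to $\mathcal S$, and $\mathcal R(X^{(r)})=-Z^{(r)}$. Lemmas 2.5 and 2.4 show that $X^{(r)}\to X_+$. The last assertion of Lemma 2.5 now gives $1-\kappa\le1/\omega$. □

The lower estimate holds for every equation with the given $p$. So $\pi$ cannot be replaced by a smaller constant, independent of $p$, in a one-step bound on $\mathcal S$.

## 5. Rate of convergence

**Theorem 5.1.** *Assume* (H) *and $\rho(A_{X_+})=1$. Let $p$ be the size of the largest Jordan block of $A_{X_+}$ with a unimodular eigenvalue. Then the iterates of Algorithm 2.1 satisfy*
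$$\limsup_{k\to\infty}\frac{\tau(X_{k+1})}{\tau(X_k)}\le1-\frac1{c_p},\qquad \limsup_{k\to\infty}\sqrt[k]{\|X_k-X_+\|}\le1-\frac1{c_p}.$$
*Moreover, there is an $\alpha>0$, depending on the equation and on $L_0$, such that $\|X_k-X_+\|\ge\alpha\,2^{-k/p}$ for all $k$.*

*Proof.* Write $\tau_k=\tau(X_k)$. The first inequality follows from Theorem 4.2, since $X_k\in\mathcal S$ and $X_k\to X_+$.

By (2.2) and (2.3), $\|Z_k\|=O(\|E_{k-1}\|^2)$. Lemma 2.4 therefore gives a constant $\alpha_1$ with
$$\|E_k\|\le\alpha_1\tau_k+\tfrac14\|E_{k-1}\|$$
for large $k$. For every $\vartheta>1-1/c_p\ge1/2$ we have $\tau_k=O(\vartheta^k)$, and hence $\|E_k\|=O(\vartheta^k)$. This proves the second inequality.

For the lower bound, let $\lambda$ have a block of size $p$. By (4.2) there is a unit vector $y$ with $u=N_{p-1}By\ne0$. Since $Su=\lambda u$, (2.2) gives
$$\beta_k:=\|Z_k^{1/2}u\|=\|W_k^{1/2}J_ku\|.$$
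Here $\beta_0>0$, because $S-BJ_0$ is d-stable. By (2.3), we also have $\beta_{k+1}=\|W_{k+1}^{1/2}(J_k-J_{k+1})u\|$. The triangle inequality then yields
$$\|W_{k+1}^{1/2}J_ku\|\le2\beta_{k+1}.$$
The eigenvalues of $W_k^{-1}W_{k+1}$ lie in $(0,1]$, so $W_{k+1}\ge e^{\tau_{k+1}-\tau_k}W_k$. Hence $2\beta_{k+1}\ge e^{(\tau_{k+1}-\tau_k)/2}\beta_k$, and
$$\beta_k\ge e^{-\tau_0/2}\beta_0\,2^{-k}. \tag{5.1}$$

Let $v=Z_k^{1/2}u/\beta_k$. The scalar polynomial $f(x)=v^*Z_k^{1/2}P_\lambda(x)y$ has degree $p$, and its leading coefficient has modulus $2^{-p}\beta_k$. If $|f(x)|\le2$, then $x$ lies within $r_k=(2^{p+1}/\beta_k)^{1/p}$ of a zero of $f$. The set of such real $x$ has length at most $2pr_k$, so its $\sigma$-measure is at most that of $[-pr_k,pr_k]$.

For large $k$ we have $\eta\le1$ in (4.3). Then $|f(x)|>2$ implies $s_1(Z_k^{1/2}V)>1$. By Lemma 2.5,
$$\tau_k\ge\frac{2\log2}{\pi}\arctan\frac1{pr_k}.$$
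By (5.1), the right side is at least a positive constant times $2^{-k/p}$. Since $0<\tau_k\le\operatorname{tr}(B^*E_kB)$ for all $k$, the proof is complete. □

We return to (1.1). It is the case of (2.1) in which $n=m$ and $(A,B,C,R)$ is replaced by $(0,I,A,0)$. With $L_0=0$, Algorithm 2.1 becomes Algorithm 5.2 of [8]:
$$X_0=Q,\qquad L_k=X_{k-1}^{-1}A,\qquad X_k-L_k^*X_kL_k=Q-2L_k^*A\quad(k\ge1). \tag{5.2}$$
Let $\|H\|_+$ denote the trace norm of $X_+^{-1/2}HX_+^{-1/2}$.

**Theorem 5.2.** *Suppose that* (1.1) *has a positive definite solution and that $\rho(X_+^{-1}A)=1$. Let $p$ be the size of the largest Jordan block of $X_+^{-1}A$ with a unimodular eigenvalue. Then the iterates* (5.2) *satisfy*
$$\limsup_{k\to\infty}\frac{\|X_{k+1}-X_+\|_+}{\|X_k-X_+\|_+}\le1-\frac1{c_p}<1-\frac1{\pi p},$$
*and $\|X_k-X_+\|\ge\alpha\,2^{-k/p}$ for some $\alpha>0$ and all $k$. In particular,* (1.4) *holds.*

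*Proof.* Hypothesis (H) holds with $L_0=0$ and with any positive definite solution as $\tilde X$. Here $W(X)=X$ and $S=-X_+^{-1}A$. Since $X_k\ge X_+$,
$$\tau(X_k)=\log\det(X_+^{-1}X_k)=(1+o(1))\,\|X_k-X_+\|_+.$$
Now apply Theorem 5.1. □

For $p=1$ the theorem shows that the quadratic alternative in [8, Thm. 5.3] never occurs. For every $p$, the first index $k(\epsilon)$ with $\|X_k-X_+\|\le\epsilon$ satisfies
$$\frac{p}{\log2}\le\liminf_{\epsilon\to0}\frac{k(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{k(\epsilon)}{\log(1/\epsilon)}<\pi p.$$
The two ends differ by the factor $\pi\log2<2.18$. By Theorem 4.2, for large $p$ this gap cannot be closed by a better one-step estimate for $\tau$ on $\mathcal S$.

## 6. An example

**Example 6.1.** Let $A$ be any matrix with $\rho(A)=1$, and let $Q=I+A^*A$. Then $X=I$ solves (1.1). It is the maximal solution, because $X_+$ is the only positive definite solution with $\rho(X^{-1}A)\le1$ (see [4] or [3, Thm. 1.2]). Thus every Jordan structure occurs.

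Integration by parts in (1.2) gives $c_p=2\sum_j(\operatorname{artanh}x_j)/x_j$. The sum runs over the zeros $x_j$ of $T_p$, and a term with $x_j=0$ is read as $1$. The bounds in (1.4) take the following values, rounded to three decimals.

| $p$ | $c_p$ | $2^{-1/p}$ | $1-1/c_p$ |
|---|---|---|---|
| 1 | 2.000 | 0.500 | 0.500 |
| 2 | 4.986 | 0.707 | 0.799 |
| 3 | 8.083 | 0.794 | 0.876 |
| 4 | 11.206 | 0.841 | 0.911 |

For instance, suppose that $A\ne I$ and $(A-I)^2=0$. Then all limit points of $\sqrt[k]{\|X_k-X_+\|}$ lie in $[0.707,\,0.8]$, whatever the order of $A$ and the number of its Jordan blocks.
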